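\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\bf\large The Detection Boundary for Every Alternative to a Factor Model\\ and the Joint Optimality of Three Tests}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine which violations of a Gaussian factor model with observed factors can be detected. Let the number $p$ of series be at most the residual degrees of freedom. To every error correlation matrix we attach an explicit index. If the index is small, no test that ignores the order and the signs of the series has non-trivial power. If it exceeds a multiple of $\log p$, such a test with high power exists. No sparsity, rank or eigenvalue condition is imposed, and the bounds hold in finite samples. A truncated index governs statistics of degree $D$, also when $p$ exceeds the sample size. It follows that the three tests of Bodnar and Rei{\ss} are jointly optimal: whatever a statistic of degree $D$ detects, one of them detects with $O(D\log p)$ times as many degrees of freedom. Without a restriction on the degree, no single test is optimal for all alternatives, and the unavoidable loss is $p^{1/3}$ up to a logarithm. The main tool is a new moment inequality for quadratic statistics of a random permutation.
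\end{abstract}

\section{Introduction}

Factor models are a standard description of the dependence among many series, from the arbitrage pricing theory of Ross \cite{Ross} to panel econometrics. A strict factor model asserts that no correlation is left once the factors are removed, and this can fail in very many ways. Bodnar and Rei{\ss} \cite{BR} proposed three tests, which look at single entries, at single columns and at the whole of a precision matrix. Each of the three wins in one of their simulation scenarios. Two questions remain. Which violations can be detected at all? And do the three tests together miss something that a fourth would find?

The first question has been answered for particular classes of alternatives. Cai and Ma \cite{CM} treat the worst case at a given Frobenius distance, and Han, Chen and Liu \cite{HCL} the worst case for a given largest correlation. Onatski, Moreira and Hallin \cite{OMH} consider a spike, and Arias-Castro, Bubeck and Lugosi \cite{ABL} correlated groups. Berthet and Rigollet \cite{BeR} study a sparse spike, for which Ding et al.\ \cite{DKWB} describe the trade-off between sample size and computation. Tests that combine statistics for sparse and dense alternatives are given by Fan, Liao and Yao \cite{FLY}, He et al.\ \cite{HXWP} and Feng et al.\ \cite{FJLX}. A worst-case rate over a class does not tell whether a given matrix is detectable, nor whether a list of tests is complete.

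A second line of research admits an arbitrary signal in a different model, an unweighted graph planted in a random graph. Yu, Zadik and Zhang \cite{YZZ} show that star counts are optimal among polynomials of constant degree. Elimelech and Huleihel \cite{EH} express the statistical and low-degree limits through the edge count, the maximal degree and the maximal subgraph density. They settle the case of constant signal strength per edge and report that their bounds are not tight in general. These papers are the closest to ours in spirit. For correlation matrices one has to handle entries of both signs and of all magnitudes, as well as Wishart noise, and a further mechanism of detection appears.

Let $X_t\in\R^p$ be the observations and $f_t\in\R^K$ the observed factors. The model is
\begin{equation}\label{fm}
X_t=Bf_t+u_t,\qquad t=1,\ldots,T,
\end{equation}
where the $u_t$ are independent $\mathcal N_p(0,\Sigma_u)$ vectors, independent of the factors. We assume that $\Sigma_u$ is positive definite, that $F=(f_1,\ldots,f_T)$ has rank $K<T$, and that $p\ge4$. Put $n=T-K$ and let $\Delta=(\rho_{ij})$ be the correlation matrix of $\Sigma_u$. The problem is to test
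\[
H_0:\Delta=I_p\qquad\text{versus}\qquad H_1:\Delta\ne I_p .
\]

For $p\le n$, which is the setting of \cite{BR}, we locate the detection boundary of every single matrix $\Delta$ up to a factor $\log p$. We do the same for statistics of any given degree, and deduce that the three tests of \cite{BR} are jointly optimal among such statistics. To our knowledge, no result of this kind was available for covariance testing.

Section 2 introduces the index that measures detectability, and Section 3 shows that it gives the boundary. The three tests are analyzed in Section 4, and the price of not knowing the alternative is found in Section 5. Section 6 contains illustrations and Section 7 a summary. All proofs are collected in the appendix.

\section{Mathematical Motivation of the Detection Index}

Let $Z$ be the $p\times n$ matrix obtained by multiplying $(X_1,\ldots,X_T)$ by an orthonormal basis of the kernel of $F$. Given $F$, its columns are independent $\mathcal N_p(0,\Sigma_u)$ vectors. A test that is unaffected by a change of $B$ is a function of $(Z,F)$. We therefore condition on $F$ and regard statistics as functions of $Z$. A test is a statistic with values in $[0,1]$.

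Let $\G_p$ be the group of $p\times p$ signed permutation matrices. A statistic $f$ is \emph{symmetric} if $f(gZ)=f(Z)$ for all $g\in\G_p$. It is \emph{invariant} if, in addition, it does not change when the rows of $Z$ are rescaled. We write $\E_\Delta$ and $\E_0$ for expectations under $\Sigma_u=\Delta$ and $\Sigma_u=I_p$. Our negative results hold even if the error variances are known to equal one, while our positive results use tests that do not depend on the variances.

The three tests of \cite{BR} are invariant. For $p\le n$ let $R$ be the correlation matrix of $ZZ^\top$, let $R^{-1}=(r^{ij})$ and $\nu=n-p+1$, and put
\[
T_{ij}=\frac{\nu\,(r^{ij})^2}{r^{ii}r^{jj}-(r^{ij})^2},\qquad T_j=\frac{\nu}{p-1}(r^{jj}-1).
\]
The tests reject for large values of $T_{el}=\max_{i\ne j}T_{ij}$, of $T_{pr}=\max_jT_j$, and of $T_{LR}$, which is a multiple of $-\log\det R$.

We write $\ip{M}{M'}=\tr(M^\top M')$, $\|M\|_F$ for the Frobenius norm and $\|M\|$ for the operator or Euclidean norm. The submatrix with rows $I$ and columns $J$ is $M_{IJ}$. Throughout,
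\[
A=\Delta-I_p .
\]

There are three ways to detect $A$ without knowing the labels of the series. First, one can estimate $\|A\|_F^2$, with an error of order $p/n$. Second, one can search for a set $I$ of series and match the block $A_{II}$. The signal $n\|A_{II}\|_F^2$ then has to pay for the search, which costs about $|I|\log p$. Third, one can search for $I$ and use its correlations with all other series without locating those. This estimates the entries of $(A^2)_{II}$ with errors of order $\sqrt p/n$. Dropping the logarithms, we are led to define, for an integer $D\ge2$,
\begin{equation}\label{index}
\Gamma_D=n\,\max\left\{\frac{\|A\|_F^2}{p},\ \max_{1\le|I|\le D}\frac{\|A_{II}\|_F^2}{|I|},\ \max_{1\le|I|\le D}\frac{\|(A^2)_{II}\|_F}{\sqrt{p\,|I|}}\right\}.
\end{equation}
Note that $\Gamma_D=\Gamma_p$ for $D\ge p$. Our main result says that there is no fourth way.

The three tests correspond to the simplest instances of the three terms,
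\[
\delta_{el}=n\max_{i\ne j}\rho_{ij}^2,\qquad
\delta_{pr}=\frac n{\sqrt p}\max_j\sum_{i\ne j}\rho_{ij}^2,\qquad
\delta_{LR}=\frac np\|A\|_F^2 .
\]
Let $\delta$ be their maximum. Let $q\ge1$ be the smallest integer such that, in some ordering of the errors, each is correlated with at most $q$ earlier ones. Thus $q=1$ if the non-zero correlations form a forest, and $q\le5$ if they form a planar graph.

\begin{lemma}\label{lem:compare}
For every $\Delta$ and $D\ge2$,
\[
\delta\le\Gamma_D\le\min(D,\sqrt p)\,\delta
\qquad\text{and}\qquad
\Gamma_p\le\max\{2q\,\delta_{el},\,2\sqrt q\,\delta_{pr},\,\delta_{LR}\}.
\]
\end{lemma}

In what follows $\alpha\in(0,1/2)$ is fixed. The letters $c$ and $C$ denote positive absolute constants, and $C_\alpha$ denotes constants depending only on $\alpha$. Their values may change between occurrences.

\section{Detection Boundary for an Arbitrary Alternative}

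\subsection{Unrestricted Tests}

\begin{theorem}\label{th:all}
Assume model (\ref{fm}) with $p\le n$ and an arbitrary correlation matrix $\Delta$. Then:
\begin{enumerate}[(a)]
\item Every symmetric test $\psi$ satisfies $|\E_\Delta\psi-\E_0\psi|\le C\,\Gamma_p$.
\item If $n\ge C_\alpha$ and $\Gamma_p\ge C_\alpha\log p$, there is an invariant test of level $\alpha$ whose power at $\Delta$ is at least $1-\alpha$.
\end{enumerate}
\end{theorem}

For a test that is not symmetric, (a) bounds the average power over the matrices $g\Delta g^\top$, $g\in\G_p$. In both parts the test may be designed for $\Delta$, so the theorem describes the power envelope. Tests that do not depend on $\Delta$ are the subject of Sections 4 and 5.

Both ends of the logarithmic window occur. For a tridiagonal $\Delta$ with equal correlations, $\Gamma_p$ is of the order of $\delta_{LR}$, and Case 1 of the proof of (b) shows that a large constant suffices. If only one pair has a non-zero correlation $\rho$, then $\Gamma_p=n\rho^2$. The $\chi^2$-divergence of the relabeled mixture from the null is then at most $\binom p2^{-1}(1-\rho^2)^{-n}$, which still tends to zero when $\Gamma_p=\log p\to\infty$ (compare \cite{HCL}).

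\subsection{Statistics of Bounded Degree}

The test in Theorem \ref{th:all}(b) may search over exponentially many sets. To describe simpler procedures we use the low-degree framework of Hopkins \cite{Hop} and Kunisky, Wein and Bandeira \cite{KWB}. We say that a statistic has \emph{degree at most $D$} if it is a finite sum of
\begin{itemize}
\item polynomials of degree at most $D$ in the entries of $Z$, and
\item arbitrary functions, square integrable under $\E_0$, each of which depends on at most $(D-4)/\log p$ rows of $Z$.
\end{itemize}
Thus degree $O(\log p)$ covers every U-statistic of bounded order over the cross-section. Examples are sums of squared, thresholded or rank correlations of the rows of $Z$, and traces of fixed powers of $R$.

\begin{theorem}\label{th:degree}
Assume model (\ref{fm}) with an arbitrary correlation matrix $\Delta$, and let $D\ge2$. Then:
\begin{enumerate}[(a)]
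\item If $\min(p,D)\le n$ and $\Gamma_D\le c$, every symmetric statistic $f$ of degree at most $D$ satisfies
\[
|\E_\Delta f-\E_0f|\le C\,\Gamma_D\sqrt{\Var_0f}.
\]
\item If $\min(p,D\log p)\le n$, $n\ge C_\alpha\log p$ and $\Gamma_D\ge C_\alpha\log p$, there is an invariant test of level $\alpha$ whose power at $\Delta$ is at least $1-\alpha$ and which needs $np^{O(D)}$ arithmetic operations.
\end{enumerate}
\end{theorem}

Here $p$ may be much larger than $n$. Bounds such as (a) are commonly read as evidence of computational hardness. They do not imply it in general (see Chen and Li \cite{CL}), and we claim no lower bound on running time.

\subsection{Tests That Use the Signs}

Some tests, such as the CD test of Pesaran \cite{Pes}, exploit a common sign of the correlations. They ignore the order of the series but are not symmetric in our sense. All they can gain is expressed by the row sums $s=A\one$. Put
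\[
\Lambda=n\max\left\{\frac{(\one^\top s)^2}{p^2},\ \frac{\|s\|^2}{p^{3/2}},\ \frac{\max_is_i^2}{p}\right\},\qquad \Gamma_D^+=\max(\Gamma_D,\Lambda).
\]

\begin{theorem}\label{th:signs}
Assume model (\ref{fm}) with $p\le n$, and define symmetry and invariance by ordinary instead of signed permutations. Then Theorems \ref{th:all} and \ref{th:degree} hold with $\Gamma^+$ in place of $\Gamma$ in the hypotheses, and with $\sqrt{\Gamma^+}$ in place of $\Gamma$ in the bounds of parts (a).
\end{theorem}

\section{Joint Optimality of the Three Tests}

We run each of $T_{el}$, $T_{pr}$ and $T_{LR}$ at its exact level $\alpha$, so that their union has level at most $3\alpha$. The first result bounds their power with no assumption on $\Delta$.

\begin{theorem}\label{th:three}
Assume model (\ref{fm}) with $p\le c_0n$ for some $c_0<1$. There is a constant $C_*$, depending only on $\alpha$ and $c_0$, with the following property. If $n\ge C_*$ and
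\[
\max\left\{\frac{\delta_{el}}{\log p},\ \frac{\delta_{pr}}{\sqrt{\log p}},\ \delta_{LR}\right\}\ge C_*,
\]
then at least one of the three tests has power at least $1-\alpha$.
\end{theorem}

Together with Section 3, this answers the second question of the introduction.

\begin{theorem}\label{th:complete}
Assume model (\ref{fm}) with $p\le n$ and an arbitrary correlation matrix $\Delta$. In each of the following cases one of the tests $T_{el}$, $T_{pr}$, $T_{LR}$, applied with $n'$ instead of $n$ degrees of freedom, has power at least $1-\alpha$ at $\Delta$.
\begin{enumerate}[(a)]
\item Some symmetric statistic $f$ of degree at most $D$ has $|\E_\Delta f-\E_0f|\ge\sqrt{\Var_0f}>0$, and $n'\ge C_\alpha\,D\,n\log p$.
\item Some symmetric test of level $\alpha$ has power at least $2\alpha$, and $n'\ge C_\alpha\min(q,\sqrt p)\,n\log p$.
\end{enumerate}
\end{theorem}

The competitor may be tailored to $\Delta$, whereas the three tests know nothing about it. By (a), no symmetric statistic of polylogarithmic degree improves on them by more than a polylogarithmic factor, at any alternative. By (b), for bounded $q$ no symmetric test at all improves on them by more than a factor of order $\log p$. For $p>n$ the three statistics are undefined. Replacements that detect $\delta\ge C_\alpha\log p$ and do not depend on $\Delta$ are given by the three cases in the proof of Theorem \ref{th:degree}(b), with $|I|=2$ in Case 2 and $|I|=1$ in Case 3.

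\section{The Price of Not Knowing the Alternative}

One may hope that a longer list of tests would remove the restriction on the degree from Theorem \ref{th:complete}(a). This is impossible, and the loss can be identified.

\begin{theorem}\label{th:price}
Assume model (\ref{fm}) with $p\le n$. Then:
\begin{enumerate}[(a)]
\item For every test $\psi$ of level $\alpha$ and every $\varepsilon\in(0,1)$ there is a correlation matrix $\Delta$ with $\Gamma_p\ge\varepsilon p^{1/3}/3$ and $\E_\Delta\psi\le\alpha+C\varepsilon$.
\item If $n\ge C_\alpha$, there is a single invariant test of level $\alpha$ whose power is at least $1-\alpha$ at every $\Delta$ with $\Gamma_p\ge C_\alpha\,p^{1/3}\log p$.
\end{enumerate}
\end{theorem}

The observation in \cite{BR} that none of the three tests dominates thus reflects a general fact. For large $p$, every test is nearly blind to some alternative that another invariant test detects easily.

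\section{Illustrations}

The table gives the order of $\Gamma_D/(n\rho^2)$ for five patterns, read off from (\ref{index}). The first four resemble the simulation scenarios of \cite{BR}. In each row $\rho$ is such that $\Delta$ is positive definite, and $k_D=\min(k,D)$.

\begin{center}
\begin{tabular}{ll}
\hline\hline
Non-zero correlations & Order of $\Gamma_D/(n\rho^2)$\\
\hline
$\rho$ for one pair & $1$\\
$\rho$ in one whole row and column & $\sqrt p$\\
$\rho^{|i-j|}$ with $|\rho|\le1/2$ & $1$\\
$\rho$ within a group of $k\ge2$ series & $k_D+k^2/p$\\
$\rho$ between two groups of sizes $k\le l$ & $k_D+l\sqrt{k_D/p}+kl/p$\\
\hline\hline
\end{tabular}
\end{center}

The fourth row describes an omitted factor. Up to logarithms it reproduces the rate of \cite{BeR} and the trade-off of \cite{DKWB}. The first row, the second row and the fourth row with $k=p$ show that each of $\delta_{el}$, $\delta_{pr}$ and $\delta_{LR}$ can exceed the other two by a factor of order $\sqrt p$.

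The last row shows that the third term of (\ref{index}) is needed for large sets too. Take $k=p^{1/2}$, $l=p^{7/8}$ and $D=p$. This term then has order $n\rho^2p^{5/8}$, while the other two terms and $\delta_{pr}$ are $O(n\rho^2p^{1/2})$.

The method also applies to planted graphs. Consider a graph on $p$ vertices with $e$ edges, maximal degree $d_{\max}$ and maximal subgraph density $\mu$, and put $\xi=\max(\mu,d_{\max}^2/p,e^2/p^2)$. Apply Lemma \ref{lem:compare} and inequality (\ref{unsigned}) below to its adjacency matrix, with $n=1$ and $q\le2\mu$; neither uses positive definiteness. It follows that the number of common edges of two random copies has $L^d$ norm at most $Cd\xi$ for all $d$. Let $\chi^2$ be the divergence between the laws of a planted and an ordinary edge. By inequality (1) of \cite{EH}, detection is then impossible when $\chi^2\xi\to0$. For every graph, this is within a factor $\log p$ of the barrier described there.

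\section{Summary}

For $p\le n$, the index $\Gamma_p$ decides up to a factor $\log p$ whether a given violation of a factor model is detectable. Its truncation $\Gamma_D$ bounds what statistics of degree $D$ can see and is attained, up to the same factor, by a search over sets of at most $D$ series. For small $D$ the index reduces to the three quantities behind $T_{el}$, $T_{pr}$ and $T_{LR}$. This is a reason to use the three tests together.

The results assume normal errors and observed factors. The constants have not been optimized, and no numerical study is reported. For $p>n$ we have treated statistics of degree at most $n$, and the boundary for unrestricted tests remains open.

\section{Appendix}

For a random variable $Y$ we write $\|Y\|_d=(\E|Y|^d)^{1/d}$, where $d\ge1$ is an integer.

\subsection*{Proof of Lemma \ref{lem:compare}}

Sets of size two in the second term of (\ref{index}) and of size one in the third give $\delta\le\Gamma_D$. For $|I|=k$ the second term is at most $\min(k\delta_{el},\,p\delta_{LR}/k)$. Since $\|(A^2)_{II}\|_F\le\tr(A^2)_{II}$, the third term satisfies
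\begin{equation}\label{third}
n\|(A^2)_{II}\|_F/\sqrt{pk}\le\min\bigl(\sqrt k\,\delta_{pr},\ \sqrt{p/k}\,\delta_{LR}\bigr).
\end{equation}
This proves the first claim.

The block $A_{II}$ has at most $2qk$ non-zero entries, so the second term is at most $2q\delta_{el}$. Write $A=L+L^\top$, where $L$ is triangular in the ordering that defines $q$ and has at most $q$ non-zero entries per row. Put $\varrho=\max_j\sum_iA_{ij}^2$. By the Cauchy--Schwarz inequality, $\|Lx\|^2\le q\sum_{i,j}L_{ij}^2x_j^2\le q\varrho\|x\|^2$. Hence $\|(A^2)_{II}\|_F^2\le\|A\|^2\tr(A^2)_{II}\le4qk\varrho^2$, and the third term is at most $2\sqrt q\,\delta_{pr}$. \qed

\subsection*{A Moment Inequality for Random Permutations}

The negative results rest on Lemma \ref{lem:main} below. Decoupling for permutation statistics, and Hanson--Wright bounds derived from it, are developed by Zou et al.\ \cite{ZXDH}. The separation of large and small coefficients follows work on Rademacher sums and chaoses by Dilworth and Montgomery-Smith \cite{DM} and Lata{\l}a \cite{Lat}. The new ingredient is a norm whose unit ball is mapped into itself by $M\mapsto M^\top M/\sqrt m$, which allows the estimate to be closed by induction. We begin with two lemmas of a standard type.

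\begin{lemma}\label{lem:positive}
Let $\pi$ be a uniform permutation of $\{1,\ldots,m\}$, let $0\le w_{ij}\le1$ and $\bar w=m^{-1}\sum_{i,j}w_{ij}$. Then $Y=\sum_iw_{i\pi(i)}$ satisfies $\|Y\|_d\le6\bar w+d$.
\end{lemma}

\begin{proof}
We have $e^x\le1+2x$ on $[0,1]$ and $m(m-1)\cdots(m-k+1)\ge(m/e)^k$ for $k\le m$. Expanding the product gives
\[
\E e^Y\le\E\prod_i(1+2w_{i\pi(i)})\le\sum_k\frac{(2m\bar w)^k}{k!\,(m/e)^k}\le e^{6\bar w}.
\]
Hence $\E(Y-6\bar w)_+^d\le d!$.
\end{proof}

Let $\mathcal M_d$ be the set of $m\times m$ matrices with entries in $\{0,\pm1\}$ that have at most $d$ non-zero entries, and at most one in each row and column. Put $|W|_d=\max_{G\in\mathcal M_d}\ip WG$. Let $h$ be an $m\times m$ matrix with independent rows, each uniform on the $2m$ signed coordinate vectors.

\begin{lemma}\label{lem:sup}
Let $g$ be uniform on $\G_m$, and let $W$ range over a finite set of $m\times m$ matrices. Then
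\[
\Bigl\|\max_W|\ip Wg|\Bigr\|_d\le C\Bigl(\E\max_W|\ip Wh|+\sqrt{d/m}\,\max_W\|W\|_F+\max_W|W|_d\Bigr).
\]
\end{lemma}

\begin{proof}
We first couple $g$ with $h$. In every non-zero column of $h$ keep one non-zero entry, chosen uniformly, and complete the kept entries uniformly at random to an element $g$ of $\G_m$. The law of $(h,g)$ is unchanged when both matrices are multiplied on the left, or on the right, by a fixed element of $\G_m$. Hence $g$ is uniform. Moreover $\E(h\mid g=I_m)$ commutes with $\G_m$ and is therefore scalar, so that $\E(h\mid g)=\vartheta g$. Here $\vartheta m=\E\ip hg$ is the expected number of non-zero columns of $h$, and so $\vartheta\ge1-1/e$. By Jensen's inequality, every seminorm $\Phi$ satisfies $\|\Phi(g)\|_d\le2\|\Phi(h)\|_d$.

Put $\tau=\max_W|W|_d/d$, and let $W^\tau$ be $W$ with its entries clipped to $[-\tau,\tau]$. The support of $g$ contains fewer than $d$ positions with $|W_{ij}|>\tau$. Therefore $|\ip{W-W^\tau}{g}|\le|W|_d$, and it remains to bound $S=\max_W|\ip{W^\tau}h|$.

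Each $\ip{W^\tau}h$ is a sum of independent centered terms bounded by $\tau$, with total variance at most $\sigma^2=\max_W\|W\|_F^2/m$. For maxima of such sums, Talagrand's inequality in the form of Gin\'e, Lata{\l}a and Zinn \cite[Proposition 3.1]{GLZ} gives $\|S\|_d\le C(\E S+\sqrt d\,\sigma+d\tau)$. Clipping is a contraction that fixes zero. The contraction principle \cite[Theorem 4.12]{LT}, applied to the signs in $h$, thus gives $\E S\le2\E\max_W|\ip Wh|$.
\end{proof}

Let $\|M\|_S=\|MM^\top\|_F^{1/2}$ be the Schatten norm of order four. It is orthogonally invariant, is unchanged by transposition, and does not increase on passing to a submatrix. It satisfies
\[
\|MM'\|_F\le\|M\|_S\|M'\|_S,\qquad \|MM'\|_S\le\|M\|_S\|M'\|.
\]
For an $m\times m$ matrix $M$, let $\gamma_d(M)$ be the smallest $\gamma$ such that, for all $1\le k\le d$ and all $I,J$ of size at most $k$,
\begin{equation}\label{gamma}
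\|M\|_F\le\gamma\sqrt m,\qquad\|M_{IJ}\|_F\le\gamma\sqrt k,\qquad \|M_{I\cdot}\|_S,\ \|M_{\cdot J}\|_S\le\gamma\,(mk)^{1/4}.
\end{equation}
A dot stands for all indices. This defines a norm, which is unchanged by signed permutations of the rows or of the columns. An $l\times l$ submatrix of $M$ has norm at most $\sqrt{m/l}\,\gamma_d(M)$. Since $A_{IJ}$ is a submatrix of $A_{I\cup J,I\cup J}$ and $\|A_{I\cdot}\|_S^2=\|(A^2)_{II}\|_F$, we have
\begin{equation}\label{link}
n\,\gamma_d(A)^2\le2\,\Gamma_{2d}.
\end{equation}

\begin{lemma}\label{lem:main}
Let $g,g_1,g_2$ be independent and uniform on $\G_m$. For all $m\times m$ matrices $M,M'$ and all $d\ge1$:
\begin{enumerate}[(a)]
\item $\|\ip{M}{g_1M'g_2^\top}\|_d\le Cd\,\gamma_d(M)\gamma_d(M')$.
\item $\bigl\|\sum_{i\ne j}M_{ij}(gM'g^\top)_{ij}\bigr\|_d\le Cd\,\gamma_d(M)\gamma_d(M')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $d$, and let $\kappa_m$ be the best constant in (a) in dimension $m$. Clearly $\kappa_1\le1$. Let $m\ge2$ and $l=\lfloor m/2\rfloor$, and assume $\gamma_d(M),\gamma_d(M')\le1$.

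\emph{Step 1: (b) holds with constant $18\kappa_l$.} Let $U,U'$ be independent and uniform on $\G_m$. Then $g=U^\top U'$ is uniform and independent of $U$. Let $P$ and $P'$ be the blocks of $UMU^\top$ and of $U'M'U'^\top=U(gM'g^\top)U^\top$ with rows $1,\ldots,l$ and columns $l+1,\ldots,2l$. Averaging over $U$ gives
\[
\E\bigl(\ip P{P'}\mid g\bigr)=\frac{l^2}{m(m-1)}\sum_{i\ne j}M_{ij}(gM'g^\top)_{ij},
\]
and the factor in front is at least $1/6$. The blocks are independent, and the law of $P'$ is unchanged by multiplication with elements of $\G_l$ on either side. Both blocks have norm $\gamma_d$ at most $\sqrt3$. Hence $\|\ip P{P'}\|_d\le3\kappa_ld$, and Jensen's inequality proves the claim.

\emph{Step 2: reduction of (a) to two quantities.} Write
\[
Q=\ip M{g_1M'g_2^\top}=\ip b{g_1},\qquad b=Mg_2M'^\top .
\]
Let the non-zero entries of $g_1$ be at the positions $(i,\pi(i))$. Let $\zeta$ be the sum of the $d$ largest of the numbers $|b_{i\pi(i)}|$, or of all of them if $d>m$. Put
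\[
\tau=\frac{\|b\|_F}{\sqrt{md}},\qquad Y=\sum_i\min\bigl(b_{i\pi(i)}^2/\tau^2,\,1\bigr),
\]
with $Y=0$ if $b=0$. Lemma \ref{lem:positive}, applied given $g_2$, shows that $\|Y\|_d\le7d$.

The numbers $|b_{i\pi(i)}|$ not counted in $\zeta$ are at most $\zeta/d$. Their squares therefore sum to at most $\max(\tau,\zeta/d)^2Y$. Given $\pi$ and $g_2$, the variable $Q$ is a Rademacher sum. By Khintchine's inequality its conditional $L^d$ norm is at most $\zeta+\max(d\tau,\zeta)\sqrt{Y/d}$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{split}
\|Q\|_d\le\|\zeta\|_{2d}+\sqrt7\,\bigl(\|\zeta\|_{2d}+\|d\tau\|_{2d}\bigr).
\end{equation}

\emph{Step 3: $\|\zeta\|_{2d}\le Cd$.} Condition on $\pi$. Then $\zeta=\max_G|\ip{W_G}{g_2}|$ with $W_G=M^\top GM'$, where $G$ ranges over the elements of $\mathcal M_d$ supported on the positions $(i,\pi(i))$. Let $I,I'$ be the sets of non-zero rows and columns of $G$, and let $J,J'$ be those of another $G'\in\mathcal M_d$. The blocks $G_{II'}$ and $G'_{JJ'}$ are orthogonal matrices. By (\ref{gamma}),
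\[
\|W_G\|_F\le\|M_{I\cdot}\|_S\|M'_{I'\cdot}\|_S\le\sqrt{md},
\]
\[
\ip{W_G}{G'}=\ip M{GM'G'^\top}\le\|M_{IJ}\|_F\|M'_{I'J'}\|_F\le d .
\]
In particular $|W_G|_{2d}\le2|W_G|_d\le2d$.

The $(i,j)$ entry of $MhM'^\top$ has second moment $w_{ij}=\|M_{i\cdot}\|^2\|M'_{j\cdot}\|^2/m$. By the Cauchy--Schwarz inequality,
\[
\E\Bigl(\max_G|\ip{W_G}h|\Bigm|\pi\Bigr)\le\sqrt{dY_1},\qquad Y_1=\sum_iw_{i\pi(i)}.
\]
From (\ref{gamma}) we get $w_{ij}\le1$ and $\bar w\le1$, so $\|Y_1\|_d\le7d$. Lemma \ref{lem:sup} with $2d$ in place of $d$ bounds the conditional $L^{2d}$ norm of $\zeta$ by $C(\sqrt{dY_1}+d)$. Averaging over $\pi$ proves the claim.

\emph{Step 4: recursion for $\tau$.} Put $N=M^\top M/\sqrt m$ and $N'=M'^\top M'/\sqrt m$. Then
\[
d\tau^2=\|b\|_F^2/m=\ip N{g_2N'g_2^\top}.
\]
We have $\gamma_d(N)\le1$. Indeed, $\|N\|_F\le\|M\|_F^2/\sqrt m\le\sqrt m$, and for sets $I,J$ of size at most $k\le d$,
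\[
\|N_{IJ}\|_F\le\frac{\|M_{\cdot I}\|_S\|M_{\cdot J}\|_S}{\sqrt m}\le\sqrt k,\qquad
\|N_{I\cdot}\|_S\le\frac{\|M_{\cdot I}\|_S\|M\|}{\sqrt m}\le(mk)^{1/4}.
\]
The same holds for $N'$. By Step 1, the off-diagonal part of $\ip N{g_2N'g_2^\top}$ has $L^d$ norm at most $18\kappa_ld$. The diagonal part is covered by Lemma \ref{lem:positive} with $w_{ij}=N_{ii}N'_{jj}\le1$ and $\bar w\le1$. Hence $\|d\tau\|_{2d}^2=d\,\|d\tau^2\|_d\le(7+18\kappa_l)d^2$.

Inserting Steps 3 and 4 into (\ref{split}) gives
\[
\kappa_m\le C+\sqrt{7\,(7+18\kappa_{\lfloor m/2\rfloor})}.
\]
By induction on $m$, the constants $\kappa_m$ are bounded by an absolute constant. This proves (a), and (b) follows from Step 1.
\end{proof}

\subsection*{Proof of Theorems \ref{th:all}(a) and \ref{th:degree}(a)}

Let $A_1$ be a random symmetric matrix with finitely many values such that $I_p+A_1$ is positive definite, and let $A_2$ be an independent copy. Write $\bar\E$ for the expectation when, given $A_1$, the columns of $Z$ are independent $\mathcal N_p(0,I_p+A_1)$ vectors. Let $(\phi_\beta)$ be the orthonormal Hermite polynomials in the entries of $Z$. Those of odd degree have $\bar\E\phi_\beta=0$. Put
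\[
c_d=\sum_{|\beta|=2d}(\bar\E\phi_\beta)^2,\qquad a_d=\frac{n(n+2)\cdots(n+2d-2)}{2^d\,d!}.
\]
Note that $a_d\le\{5\max(n,d)/d\}^d$ and $\sum_{d\ge0}a_dx^d=(1-x)^{-n/2}$ for $|x|<1$.

\begin{lemma}\label{lem:hermite}
For all $d\ge1$ we have $c_d\le a_d\,\E\ip{A_1}{A_2}^d$.
\end{lemma}

\begin{proof}
View $Z$ as a vector $z\in\R^n\otimes\R^p$. Define symmetric tensors $H_k(z)$ by
\[
\exp(x^\top z-\|x\|^2/2)=\sum_k\ip{H_k(z)}{x^{\otimes k}}/k!\,,
\]
so that $c_d=\|\bar\E H_{2d}\|^2/(2d)!$. Given $A_1$, the left side has expectation $\exp\{x^\top(I_n\otimes A_1)x/2\}$. Hence
\[
\bar\E H_{2d}=b_d\Sym(V\otimes W),\qquad b_d=\frac{(2d)!}{2^dd!},\quad V=I_n^{\otimes d},\quad W=\E A_1^{\otimes d}.
\]
Here $\Sym$ averages over the permutations $\sigma$ of the $2d$ positions, acting on $V$ and $W$ simultaneously. The tensor $V$ has non-negative entries, so $\ip V{\sigma V}\ge0$. Also $\ip W{\sigma W}\le\|W\|^2$. Therefore
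\[
\|\Sym(V\otimes W)\|^2=\frac1{(2d)!}\sum_\sigma\ip V{\sigma V}\ip W{\sigma W}\le\ip V{\Sym V}\,\|W\|^2 .
\]
For $y\sim\mathcal N_n(0,I_n)$, Wick's formula gives $\E y^{\otimes2d}=b_d\Sym V$. Thus $b_d\ip V{\Sym V}=\E\|y\|^{2d}=n(n+2)\cdots(n+2d-2)$. Since $\|W\|^2=\E\ip{A_1}{A_2}^d$, the lemma follows.
\end{proof}

Now take $A_1=gAg^\top$ with $g$ uniform on $\G_p$. A symmetric statistic satisfies $\E_\Delta f=\bar\E f$. Since $\E A_1=0$, we have $c_1=0$. As $A$ has zero diagonal, Lemma \ref{lem:main}(b) and (\ref{link}) give
\begin{equation}\label{overlap}
\|\ip{A_1}{A_2}\|_d\le Cd\,\Gamma_{2d}/n .
\end{equation}
For $d\le n$, Lemma \ref{lem:hermite} then yields
\begin{equation}\label{cd}
c_d\le(C\,\Gamma_{2d})^d .
\end{equation}
If $p\le n$, this also holds for $d>n$, because then $a_d\le5^d$ and $|\ip{A_1}{A_2}|\le\|A\|_F^2\le\Gamma_2$.

For Theorem \ref{th:all}(a) we may assume $\Gamma_p\le c$, since the claim is trivial otherwise. Then $\|A\|<1$, so the density of the mixture with respect to the null law is square integrable. Parseval's identity and (\ref{cd}) give
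\[
|\bar\E\psi-\E_0\psi|^2\le\Var_0\psi\,\sum_{d\ge2}c_d\le C\,\Gamma_p^2 .
\]

For Theorem \ref{th:degree}(a) put $r=\min\{p,\lfloor(D-4)/\log p\rfloor\}$. If $r\le0$, then $f$ is a polynomial and the terms involving $r$ below are absent. Otherwise $r\le\min(p,D)\le n$, and every $r\times r$ principal block of $A_1$ has squared Frobenius norm at most $\Gamma_Dr/n<1$. The density of any $r$ rows is thus square integrable, and $\bar\E f$ can be computed term by term from the Hermite expansion of $f$. Each polynomial in this expansion has degree at most $D$ or involves at most $r$ rows. Hence
\[
|\bar\E f-\E_0f|^2\le\Var_0f\,\Bigl(\sum_{2\le d\le D/2}c_d+\sum_{|I|=r}\ \sum_{d>D/2}c_d(I)\Bigr),
\]
where $c_d(I)$ is defined as $c_d$ but from the rows in $I$.

The first sum is at most $C\Gamma_D^2$ by (\ref{cd}). Lemma \ref{lem:hermite} gives $c_d(I)\le a_d(\Gamma_Dr/n)^d$. If $2\Gamma_D\le e^{-4}$, the second sum is therefore at most
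\[
p^r(2\Gamma_D)^{D/2}\Bigl(1-\frac r{2n}\Bigr)^{-n/2}\le p^r\,(2\Gamma_D)^2p^{-2r}\,e^{r/2}\le4\Gamma_D^2,
\]
where we used $D\ge4+r\log p$. \qed

\subsection*{Proof of Theorems \ref{th:all}(b) and \ref{th:degree}(b)}

All our tests are self-normalized cross statistics, in the spirit of Kim and Ramdas \cite{KR}. Take three disjoint groups of $m=\lfloor n/3\rfloor$ columns of $Z$, and divide each row by its root mean square over the first group. Given the first group, the other columns have covariance matrix $\Sigma=\Theta\Delta\Theta$, where $\Theta=\operatorname{diag}(\theta_i)$ and $m/\theta_i^2\sim\chi^2_m$. If $n/\log p$ exceeds a suitable $C_\alpha$, then with probability at least $1-\alpha/2$,
\begin{equation}\label{scale}
\max_i|\theta_i-1|\le C_\alpha\sqrt{(\log p)/n}\le1/4 .
\end{equation}
We condition on the first group and assume (\ref{scale}), so that $1/2\le\theta_i^2\le2$.

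Let $\mathcal S$ be the Euclidean space of symmetric $p\times p$ matrices with zero diagonal. Let $S_1,S_2\in\mathcal S$ be the off-diagonal parts of the uncentered sample covariance matrices of the second and third groups. They are independent, with mean $\tilde A=\Theta A\Theta$ and covariance operator $\cC$ given by
\begin{equation}\label{cov}
\ip G{\cC G}=\frac2m\|\Sigma^{1/2}G\Sigma^{1/2}\|_F^2,\qquad G\in\mathcal S .
\end{equation}
A \emph{dictionary} is a finite family of self-adjoint operators $\cH$ on $\mathcal S$ with spectrum in $[0,1]$, together with weights $L=L_\cH\in[1,3n]$ such that $\sum e^{-L}\le1$. Its test rejects if
\[
\ip{\cH S_1}{S_2}>C_0\sqrt{L/n}\,\|\cH S_1\|_F\qquad\text{for some }\cH .
\]
The test does not depend on the scales of the rows. It is invariant if the weighted dictionary is closed under conjugation by the maps $G\mapsto gGg^\top$, $g\in\G_p$. Put
\[
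\mu=\ip{\tilde A}{\cH\tilde A},\qquad\cK=\cH^{1/2}\cC\cH^{1/2}.
\]

\begin{lemma}\label{lem:test}
For a suitable $C_0$ depending only on $\alpha$, the test has level $\alpha$. For every $a\ge1$ there is $b=b(\alpha,a)$ with the following property. Suppose that $n\ge b$ and that some $\cH$ and some number $\eta\ge\|\cH\|_F$ satisfy, whenever (\ref{scale}) holds,
\begin{equation}\label{cond}
n\|\cK\|_F\le a(\eta+\mu)\qquad\text{and}\qquad n\mu\ge b(\eta\sqrt L+L).
\end{equation}
Then the power is at least $1-\alpha$.
\end{lemma}

\begin{proof}
For a standard normal vector $y$ and a symmetric matrix $M$, the form $y^\top My-\tr M$ exceeds $2\|M\|_F\sqrt x+2\|M\|x$ with probability at most $e^{-x}$ \cite[Example 2.12]{BLM}. Under $H_0$ and for fixed $G\in\mathcal S$, it follows that $\ip G{S_2}$ exceeds $4\|G\|_F(\sqrt{x/m}+x/m)$ with probability at most $e^{-x}$. Take $G=\cH S_1$ and $x=L+\log(2/\alpha)$, and sum over the dictionary. Since $1\le L\le3n$, this gives the level.

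Under the alternative, $\ip{\cH S_1}{S_2}$ has mean $\mu$ and variance
\[
2\ip{\cH\tilde A}{\cC\cH\tilde A}+\|\cK\|_F^2\le2\mu\|\cK\|_F+\|\cK\|_F^2 .
\]
Further, $\E\|\cH S_1\|_F^2\le\mu+\tr(\cH\cK)\le\mu+\eta\|\cK\|_F$. The assumptions give $\|\cK\|_F\le2a\mu/b$ and
\[
\frac Ln\,\E\|\cH S_1\|_F^2\le\frac{L\mu}n+\frac{aL\eta^2}{n^2}+\frac{aL\eta\mu}{n^2}\le\Bigl(\frac1b+\frac a{b^2}+\frac{3a}b\Bigr)\mu^2 .
\]
For large $b$, Chebyshev's and Markov's inequalities show that $\ip{\cH S_1}{S_2}\ge\mu/2>C_0\sqrt{L/n}\,\|\cH S_1\|_F$ with conditional probability at least $1-\alpha/2$.
\end{proof}

Theorem \ref{th:all}(b) is Theorem \ref{th:degree}(b) with $D=p$. To prove the latter we choose large constants $C_1\le C_2\le C_3/2$ in this order, depending only on $\alpha$. If $\Gamma_D\ge C_3\log p$, then for some set $I$ of size $k\le D$ one of the following holds:
\begin{enumerate}[\text{Case} 1:]
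\item $\delta_{LR}\ge C_1$.
\item Case 1 fails and $n\|A_{II}\|_F^2\ge C_2k\log p$.
\item Cases 1 and 2 fail and $n\|(A^2)_{II}\|_F\ge C_3\sqrt{pk}\log p$.
\end{enumerate}
In Cases 2 and 3 we have $k\log p\le n$. This is clear if $D\log p\le n$. If $p\le n$, it follows from $C_1k\log p\le n\|A\|_F^2<C_1p$. In these two cases the dictionary consists of the conjugates of the operator given below. There are at most $(2p)^k$ of them, and each receives the weight $L=3k\log p$. This also gives the number of operations.

\emph{Case 1.} Take the identity, with $L=1$ and $\eta=p$. Then $\mu=\|\tilde A\|_F^2\ge\|A\|_F^2/4$. By (\ref{cov}), $\cC$ is a compression of $(2/m)\Sigma\otimes\Sigma$, so $\|\cK\|_F\le2\|\Sigma\|_F^2/m\le2(4p+\mu)/m$. Thus (\ref{cond}) holds for large $C_1$.

\emph{Case 2.} Take the orthogonal projection onto the line spanned by $A_{II}$, padded with zeros, and $\eta=1$. Then $\mu\ge\|A_{II}\|_F^2/4$ and $\|\cK\|_F\le2\|\Sigma_{II}\|^2/m\le C(1+\mu)/m$. Thus (\ref{cond}) holds for large $C_2$.

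\emph{Case 3.} Let $J$ be the complement of $I$ and put $P=A_{IJ}A_{JI}=(A^2)_{II}-A_{II}^2$. Since Case 2 fails, $n\|P\|_F\ge(C_3/2)\sqrt{pk}\log p$. Put $H=P/\|P\|_F$. Let $\cH G$ be the symmetric matrix whose $(I,J)$ block is $HG_{IJ}$ and whose $(I,I)$ and $(J,J)$ blocks vanish. The spectrum of $\cH$ lies in $[0,1]$, and we may take $\eta=\sqrt p$. We have
\[
\mu=2\tr(H\Theta_{II}A_{IJ}\Theta_{JJ}^2A_{JI}\Theta_{II})\ge\tr(H\Theta_{II}P\Theta_{II})=\frac{\sum_{i,j}\theta_i\theta_jP_{ij}^2}{\|P\|_F}\ge\frac{\|P\|_F}2 .
\]
If $G$ is supported on the $(I,J)$ and $(J,I)$ blocks, then (\ref{cov}) and the triangle inequality give $\ip G{\cC G}\le(8/m)\tr(G_{IJ}^\top\Sigma_{II}G_{IJ}\Sigma_{JJ})$. On this subspace, which contains the range of $\cH$, we thus have $0\preceq\cK\preceq(4/m)\|\Sigma_{II}\|\,H\otimes\Sigma_{JJ}$. Hence $\|\cK\|_F\le(4/m)\|\Sigma_{II}\|\,\|\Sigma\|_F$.

Since Cases 1 and 2 fail, $\|\Sigma\|_F^2\le4(1+C_1)p$ and $\|\Sigma_{II}\|\le2(1+\sqrt{C_2})$. The first part of (\ref{cond}) therefore holds with $a$ depending on $C_1$ and $C_2$ only. The second part holds for large $C_3$, because $\eta\sqrt L+L\le5\sqrt{pk}\log p$. \qed

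\subsection*{Proof of Theorem \ref{th:signs}}

\emph{Parts (a).} We show that for a uniform permutation matrix $g$,
\begin{equation}\label{unsigned}
\|\ip A{gAg^\top}\|_d\le Cd\,\Gamma^+_{2d}/n .
\end{equation}
This replaces (\ref{overlap}). The rest of the proof is unchanged, except that the sums start at $d=1$, which accounts for the square root.

Let $U,U'$ be independent uniform permutation matrices, and put $g=U^\top U'$, $t=\one^\top s$ and $l=\lfloor p/4\rfloor$. Let $J_1$ and $J_2$ be the $l\times p$ matrices with rows $(e_i-e_{l+i})^\top$ and $(e_{2l+i}-e_{3l+i})^\top$, where the $e_i$ are the coordinate vectors. Put $P=J_1UAU^\top J_2^\top$ and $x=J_1Us$, and define $P'$ and $x'$ in the same way from $U'$.

Write $A'=gAg^\top$, $Q=\ip A{A'}$ and $v=s^\top gs$. The sums of $A_{ij}A'_{ij}$, $A_{ij}A'_{ij'}$ and $A_{ij}A'_{i'j'}$ over distinct indices equal $Q$, $v-Q$ and $t^2-4v+2Q$, respectively. A product of corresponding entries of $P$ and $P'$ contains $4$, $8$ and $4$ terms of these types, with signs $+$, $-$ and $+$. Averaging over $U$ gives
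\[
\E\bigl(\ip P{P'}\mid g\bigr)=\frac{4l^2}{p(p-3)}\Bigl\{Q-\frac{2v}{p-2}+\frac{t^2}{(p-1)(p-2)}\Bigr\},
\]
which is a multiple of the U-centered inner product of Sz\'ekely and Rizzo \cite{SR}. Similarly,
\[
\E\bigl(x^\top x'\mid g\bigr)=\frac{2l}{p-1}\Bigl(v-\frac{t^2}p\Bigr).
\]

For all $g_1,g_2\in\G_l$ there is a permutation matrix $V$ with $J_1V=g_1J_1$ and $J_2V=g_2J_2$. Hence $g_1P'g_2^\top$ has the law of $P'$, and $g_1x'$ has the law of $x'$. Each of $P,P'$ is a signed sum of four $l\times l$ submatrices of $A$, so its norm $\gamma_d$ is at most $C\gamma_d(A)$. Lemma \ref{lem:main}(a) and (\ref{link}) give $\|\ip P{P'}\|_d\le Cd\,\Gamma_{2d}/n$. Lemma \ref{lem:sup} for the single matrix $xx'^\top$ gives
\[
\|x^\top x'\|_d\le Cd\bigl(\|s\|^2/\sqrt p+\max_is_i^2\bigr)\le Cd\,p\Lambda/n .
\]
Now (\ref{unsigned}) follows from the two identities and Jensen's inequality.

\emph{Parts (b).} It remains to treat the case $\Lambda\ge C_\alpha\log p$ and $\delta_{LR}<C_1$. Since $p\le n$, both $\|A\|$ and $\|\Sigma\|$ are then bounded in terms of $\alpha$. For $y\in\R^p$ let $G(y)\in\mathcal S$ have off-diagonal entries $y_i+y_j$. Then $\|G(y)\|_F^2\le4p\|y\|^2$ and $\ip{G(y)}{\tilde A}=2y^\top\tilde A\one$.

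Let $V$ range over $\R\one$, $\R^p$ and the $p$ coordinate axes, and let $\Pi_V$ be the projection onto $V$. The dictionary consists of the projections onto the spaces $G(V)$, with $L=3\log p$ and $\eta=\sqrt{\dim V}$. The first part of (\ref{cond}) holds because $\|\cK\|_F\le\eta\|\cC\|\le2\eta\|\Sigma\|^2/m$.

For one of these $V$ we have $n\|\Pi_Vs\|^2/p=\eta\Lambda$. Moreover $\mu\ge\|\Pi_V\tilde A\one\|^2/p$, and $\|\tilde A\one-s\|^2\le C_\alpha p(\log p)/n$ by (\ref{scale}). Hence $n\mu\ge\eta\Lambda/2-C_\alpha\log p$. The second part of (\ref{cond}) follows when $\Lambda/\log p$ is large enough. \qed

\subsection*{Proof of Theorem \ref{th:three}}

In this proof all constants may depend on $\alpha$ and $c_0$, and $n$ is large. Note that $\nu\ge(1-c_0)n$.

\emph{The test $T_{LR}$.} We may assume $\Sigma_u=\Delta$. Write $S=ZZ^\top/n=\Delta^{1/2}S_0\Delta^{1/2}$, where $nS_0$ is a standard Wishart matrix. Let $\ell=-\log\det R$, and let $\ell_0$ be the same statistic computed from $S_0$. Then $\ell_0$ has the null distribution. Thus $e^{-\ell_0}$ is a product of independent beta variables with parameters $((n-j)/2,j/2)$, $j=1,\ldots,p-1$ (see Muirhead \cite[Sections 5.1 and 11.2]{Mui}). With the digamma function $\Psi$,
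\[
\Var\ell_0=\sum_{j<p}\{\Psi'((n-j)/2)-\Psi'(n/2)\}\le Cp^2/n^2 .
\]
In particular, the critical value for $\ell$ is at most $\E\ell_0+Cp/n$.

Put $\varphi(x)=x-1-\log x\ge0$ and $a=\|A\|_F$. Since $\tr S-\tr S_0=\ip A{S_0}$,
\[
\ell-\ell_0\ge-\log\det\Delta+\ip A{S_0}-\sum_i\varphi(S_{ii}).
\]
Here $\ip A{S_0}$ has mean zero and variance $2a^2/n$, and $\E\varphi(S_{ii})=\log(n/2)-\Psi(n/2)\le2/n$. Since $\tr A=0$ and $\varphi(1+x)\ge x^2/(2+2|x|)$, we also have $-\log\det\Delta\ge a^2/(2+2a)$. By Chebyshev's and Markov's inequalities, with probability at least $1-\alpha$ the statistic $\ell$ exceeds its critical value by at least
\[
\frac{a^2}{2+2a}-C\Bigl(\frac a{\sqrt n}+\frac pn\Bigr).
\]
Distinguishing $a\le1$ and $a>1$, we see that this is positive if $\delta_{LR}\ge C_4$ for a large $C_4$. From now on assume $\delta_{LR}<C_4$, so that $\|\Delta\|\le1+\sqrt{C_4}$.

\emph{The test $T_{pr}$.} Let $\bar R_j$ be the population multiple correlation of the $j$th error with the others. Let $\bar\rho_{ij}$ be the population partial correlation of the $i$th and $j$th errors given the others. By the proof of Lemma 2 in \cite{BR} (see also \cite[Chapter 5]{Mui}), both $T_j$ and $T_{ij}$ are distributed as
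\begin{equation}\label{F}
\frac{\chi^2_k(\lambda\,\chi^2_{\nu+k})/k}{\chi^2_\nu/\nu}.
\end{equation}
The numerator is a non-central $\chi^2$ variable with the random non-centrality shown, and it is independent of the denominator. For $T_j$ we have $k=p-1$ and $\lambda=\bar R_j^2/(1-\bar R_j^2)$. For $T_{ij}$ we have $k=1$ and $\lambda=\bar\rho_{ij}^2/(1-\bar\rho_{ij}^2)$.

By the union bound and the usual $\chi^2$ tail bounds, the critical value of $T_{pr}$ is at most $1+C\sqrt{(\log p)/p}$, and that of $T_{el}$ is at most $C\log p$. A $\chi_k^2(y)$ variable has mean $k+y$ and variance $2k+4y$. By (\ref{F}) and Chebyshev's inequality, with probability at least $1-\alpha$,
\[
T_j\ge\frac{1+n\bar R_j^2/(4p)-C/\sqrt p}{1+C/\sqrt p}.
\]
Hence $T_{pr}$ has power at least $1-\alpha$ if $n\bar R_j^2\ge C_5\sqrt{p\log p}$ for some $j$ and a large $C_5$. As $\bar R_j^2\ge\sum_{i\ne j}\rho_{ij}^2/\|\Delta\|$, this covers the case that $\delta_{pr}/\sqrt{\log p}$ is large. From now on assume that for all $j$,
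\[
\bar R_j^2<C_5\sqrt{p\log p}/n\le C_5\sqrt{(\log p)/n}.
\]

\emph{The test $T_{el}$.} The partial covariance of the $i$th and $j$th errors is $\rho_{ij}$ minus the covariance of their projections on the remaining errors. These projections have variances at most $\bar R_i^2$ and $\bar R_j^2$. The partial variances are at most one, and so
\[
|\bar\rho_{ij}|\ge|\rho_{ij}|-C_5\sqrt{(\log p)/n}.
\]
If $\delta_{el}\ge C_*\log p$ with $C_*\ge4C_5^2$, then $n\bar\rho_{ij}^2\ge(C_*/4)\log p$ for some pair. For large $C_*$, (\ref{F}) shows that $T_{ij}$ exceeds the critical value of $T_{el}$ with probability at least $1-\alpha$. \qed

\subsection*{Proof of Theorem \ref{th:complete}}

In case (a), Theorem \ref{th:degree}(a) forces $\Gamma_D\ge c$, and Lemma \ref{lem:compare} gives $\delta\ge c/D$. In case (b), Theorem \ref{th:all}(a) forces $\Gamma_p\ge c\alpha$, and Lemma \ref{lem:compare} gives $\delta\ge c\alpha/\min(2q,\sqrt p)$. For fixed $\Delta$ the quantity $\delta$ is proportional to the degrees of freedom. For large $C_\alpha$ its value at $n'$ is therefore at least $C_*\log p$, and $n'\ge\max(2p,C_*)$. Theorem \ref{th:three} with $c_0=1/2$ applies. \qed

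\subsection*{Proof of Theorem \ref{th:price}}

(a) Put $k=\lfloor p^{2/3}\rfloor$ and $n\rho^2=\varepsilon p^{-1/3}$. Choose a set $I$ of size $k$ uniformly. Let $A_1$ be symmetric, with independent uniform entries $\pm\rho$ at the positions $i<j$ in $I$ and zeros outside these positions and their mirror images. Then $\|A_1\|_F^2\le\varepsilon p/n\le\varepsilon<1$, so $I_p+A_1$ is a positive definite correlation matrix. Its index satisfies $\Gamma_p\ge(k-1)n\rho^2\ge\varepsilon p^{1/3}/3$.

Let $Y$ be the size of the intersection of the sets underlying $A_1$ and $A_2$. By Lemma \ref{lem:positive},
\[
\|Y\|_d\le\min(k,\,6k^2/p+d)\le6p^{1/3}+\sqrt{kd}\le7p^{1/3}\sqrt d .
\]
Given the two sets, $\ip{A_1}{A_2}$ is $2\rho^2$ times a sum of $\binom Y2$ independent signs. Khintchine's inequality gives $\|\ip{A_1}{A_2}\|_d\le2\rho^2\sqrt d\,\|Y\|_d\le14\varepsilon d/n$.

As in (\ref{cd}), it follows that $c_d\le(C\varepsilon)^d$ for all $d$, and again $c_1=0$. Hence $\bar\E\psi\le\alpha+C\varepsilon$, this being trivial unless $\varepsilon$ is small. Some value of $A_1$ satisfies the same bound.

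(b) We use the dictionary made of
\begin{itemize}
\item the identity, with $L=1$;
\item the $p$ operators of Case 3 with $|I|=1$, for which $H=1$, with $L=3\log p$;
\item for every $I$ of size $2\le k\le p^{2/3}$, the projection onto the matrices supported on $I\times I$, with $L=3k\log p$.
\end{itemize}
It does not depend on $\Delta$, and its test is invariant. Let $\Gamma_p\ge C_6p^{1/3}\log p$ with $C_6$ large. By Case 1 we may assume $n\|A\|_F^2<C_1p$. Then $\Gamma_p$ is attained by the second or third term of (\ref{index}) at a set $I$ of size $k$. In both cases $k\Gamma_p\le n\|A\|_F^2$, which forces $k\le p^{2/3}$.

For the second term, use the projection for $I$ with $\eta=k$. Then $\|\cK\|_F\le2\|\Sigma_{II}\|_F^2/m\le2(4k+\mu)/m$ and $n\mu\ge k\Gamma_p/4\ge(C_6/4)k^{3/2}\log p$. Thus (\ref{cond}) holds. For the third term, (\ref{third}) gives $\delta_{pr}\ge\Gamma_p/\sqrt k\ge C_6\log p$, and Case 3 applies to a set of size one. \qed

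\begin{thebibliography}{99}
\small
\bibitem{ABL} E. Arias-Castro, S. Bubeck, G. Lugosi. Detection of correlations. \emph{Ann. Statist.} 40 (2012), 412--435.
\bibitem{BeR} Q. Berthet, P. Rigollet. Optimal detection of sparse principal components in high dimension. \emph{Ann. Statist.} 41 (2013), 1780--1815.
\bibitem{BR} T. Bodnar, M. Rei{\ss}. Exact and asymptotic tests on a factor model in low and large dimensions with applications. \emph{J. Multivariate Anal.} 150 (2016), 125--151. arXiv:1407.0471.
\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CM} T.T. Cai, Z. Ma. Optimal hypothesis testing for high dimensional covariance matrices. \emph{Bernoulli} 19 (2013), 2359--2388.
\bibitem{CL} X. Chen, S. Li. Low-degree hardness rules out eigenvalue tests but not eigenvector tests. arXiv:2611.34728 (2026).
\bibitem{DM} S.J. Dilworth, S.J. Montgomery-Smith. The distribution of vector-valued Rademacher series. \emph{Ann. Probab.} 21 (1993), 2046--2052.
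\bibitem{DKWB} Y. Ding, D. Kunisky, A.S. Wein, A.S. Bandeira. Subexponential-time algorithms for sparse PCA. \emph{Found. Comput. Math.} 24 (2024), 865--914.
\bibitem{EH} D. Elimelech, W. Huleihel. Detecting arbitrary planted subgraphs in random graphs. arXiv:2503.19069 (2025).
\bibitem{FLY} J. Fan, Y. Liao, J. Yao. Power enhancement in high-dimensional cross-sectional tests. \emph{Econometrica} 83 (2015), 1497--1541.
\bibitem{FJLX} L. Feng, T. Jiang, B. Liu, W. Xiong. Max-sum tests for cross-sectional independence of high-dimensional panel data. \emph{Ann. Statist.} 50 (2022), 1124--1143.
\bibitem{GLZ} E. Gin\'e, R. Lata{\l}a, J. Zinn. Exponential and moment inequalities for U-statistics. In \emph{High Dimensional Probability II}, Birkh\"auser, 2000, 13--38. arXiv:math/0003228.
\bibitem{HCL} F. Han, S. Chen, H. Liu. Distribution-free tests of independence in high dimensions. \emph{Biometrika} 104 (2017), 813--828.
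\bibitem{HXWP} Y. He, G. Xu, C. Wu, W. Pan. Asymptotically independent U-statistics in high-dimensional testing. \emph{Ann. Statist.} 49 (2021), 154--181.
\bibitem{Hop} S.B. Hopkins. \emph{Statistical Inference and the Sum of Squares Method}. PhD thesis, Cornell University, 2018.
\bibitem{KR} I. Kim, A. Ramdas. Dimension-agnostic inference using cross U-statistics. \emph{Bernoulli} 30 (2024), 683--711.
\bibitem{KWB} D. Kunisky, A.S. Wein, A.S. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636 (2019).
\bibitem{Lat} R. Lata{\l}a. Tail and moment estimates for some types of chaos. \emph{Studia Math.} 135 (1999), 39--53.
\bibitem{LT} M. Ledoux, M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{Mui} R.J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem{OMH} A. Onatski, M.J. Moreira, M. Hallin. Asymptotic power of sphericity tests for high-dimensional data. \emph{Ann. Statist.} 41 (2013), 1204--1231.
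\bibitem{Pes} M.H. Pesaran. General diagnostic tests for cross-sectional dependence in panels. \emph{Empir. Econ.} 60 (2021), 13--50.
\bibitem{Ross} S.A. Ross. The arbitrage theory of capital asset pricing. \emph{J. Econom. Theory} 13 (1976), 341--360.
\bibitem{SR} G.J. Sz\'ekely, M.L. Rizzo. Partial distance correlation with methods for dissimilarities. \emph{Ann. Statist.} 42 (2014), 2382--2412.
\bibitem{YZZ} X. Yu, I. Zadik, P. Zhang. Counting stars is constant-degree optimal for detecting any planted subgraph. arXiv:2403.17766 (2024).
\bibitem{ZXDH} M. Zou, J. Xu, P. Ding, F. Han. Decoupling and randomization for double-indexed permutation statistics. arXiv:2601.20018 (2026).
\end{thebibliography}

\end{document}
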